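# Necessary and Sufficient Conditions for Autonomous Learning of Action Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper characterizes when action models can be learned in the mistake-bounded planning framework of Mehta, Tadepalli, and Fern, who showed that concept learning with one-sided error is sufficient. We introduce the *decoy dimension* of a hypothesis space and a goal language. For every family of $N$ deterministic domains, it determines the optimal number of planning mistakes within a factor of $O(\log N)$, and this factor is tight. For partial models, it gives a sufficient condition that is also necessary when unmodeled transitions may change between problems. The learner runs in polynomial time given a STRIPS planner. A companion result characterizes planned exploration. A concrete family has constant decoy dimension, although one-sided learning, KWIK learning, and the eluder dimension all give exponential bounds for it.

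## 1 Introduction

An agent that acquires its action model from its own plans pays for information with failures. It also sees only what it can reach from the start of the current problem, and it learns nothing from a problem that it declines. This paper asks which hypothesis spaces allow such an agent to fail only polynomially often, however many problems it is given.

Walsh and Littman gave a positive answer for STRIPS operators with boundedly many preconditions [18]. Mehta, Tadepalli, and Fern [14] formulated the general question in the *mistake-bounded planning* (MBP) framework. They proved that a space is learnable there if it is learnable from *over-general queries* (OGQ), and they gave a related sufficient condition for *planned exploration* (PLEX). KWIK learnability [13] and bounded eluder dimension [12, 16, 19] are other sufficient conditions for exploration. Work on sound and complete action models addresses learning from supplied demonstrations [1, 17].

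Characterizations are known in neighboring settings. They include the haystack dimension and fractional covering number for bandits [3, 6], the decision-estimation coefficient for regret [8], and the effective width for apple tasting [15]. MBP combines two features of these settings: the learner must decide whether to act at all, and its choice of experiment affects which later problems it can safely decline. Section 4.2 shows that a space can be exponentially hard even when each of its problems is easy.

We measure this interaction with *decoy trees*. These describe random sequences of hypotheses in which no experiment available now is expected to refute more than one of the hypotheses still to come. For $N$ candidate domains, the largest expected length $\delta^\circ$ of such a sequence determines the optimal mistake bound:
$$\delta^\circ/2-1\;\le\;\mathrm{opt}\;\le\;\delta^\circ(10\ln N+2).$$
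A version for partial models has the same upper bound and loses a factor of the plan length in the lower bound. OGQ learnability implies polynomial dimension, and the converse fails by an exponential margin.

Two qualifications apply. First, the lower bound for partial models lets unmodeled transitions change between problems. For an unchanging domain, the characterization holds whenever the domain has a polynomial-size description; otherwise we prove only sufficiency. Second, our time bounds use a general STRIPS planner, whereas [14] needs a planner only for the hypothesis space. The mistake bounds do not depend on the planner.

## 2 Decoy Trees

We begin with an abstract elimination problem, which later sections instantiate for planning.

**Definition 2.1.** *A* test system *consists of a set $\mathcal H$ of $N$ hypotheses, a finite set of* tests, *each of which* refutes *a subset of $\mathcal H$, and a finite set of* decoys. *A decoy $d$ specifies a hypothesis $M_d$, a set $B_d$ of available tests, and a* witness *in $B_d$ that refutes $M_d$.*

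Consider a finite rooted tree with a probability distribution on its nodes, in which every non-root node $v$ is labeled with a decoy. We write $M_v$ and $B_v$ for the hypothesis and tests of that decoy. The *branch* is the path from the root to a random node, excluding the root. Non-root nodes that lie on the branch with probability zero are discarded.

**Definition 2.2.** *The* exposure *of $v$ is*
$$\max_{x\in B_v}\ \mathbb E\big[\,\#\{u\text{ on the branch strictly below }v: x\text{ refutes }M_u\}\ \big|\ v\text{ is on the branch}\,\big].$$
*The tree is a* decoy tree *if every exposure is at most 1. Its* depth *is the expected number of nodes on the branch. The* decoy dimension *$\delta$ is the supremum of the depths of decoy trees.*

Expected branch length also underlies the randomized Littlestone dimension [7]. Here the branching is independent of anything the learner does.

**Lemma 2.1.** *Suppose that a procedure descends the branch of a decoy tree and selects at most $t$ tests in total. At $v$ it selects from $B_v$, using only the path to $v$ and independent coins. Then the expected number of branch nodes whose hypothesis is refuted by a test selected strictly above them is at most $t$.*

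*Proof.* Fix the coins. Given that $v$ is on the branch, the tests selected at $v$ are determined, and each refutes the hypothesis of at most one later node in expectation. Weight this bound by the probability of reaching $v$ and sum over $v$. $\square$

A *chain* is a sequence of decoys in which no witness refutes the hypothesis of a later decoy. The hypotheses in a chain are distinct, so its length is at most $N$.

**Lemma 2.2.** *If every chain has length at most $e$, then $\delta\le 2e$. In particular, $\delta$ is finite.*

*Proof.* Descend the branch and select the witness of each node whose hypothesis is not refuted by an earlier selection. These nodes form a chain, so there are at most $e$ of them. By Lemma 2.1, the expected number of other nodes is at most $e$. $\square$

For the rest of this section, assume that a decoy exists, so that $\delta\ge1$. Let $k=\lceil2\delta\rceil$. A *rule* $q$ assigns a rational probability distribution on $B_{d_i}$ to each sequence of decoys $d_1,\dots,d_i$ with $1\le i\le k$. The *charge* that a sequence $d_1,\dots,d_j$ places on a hypothesis $M$ is
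$$\sum_{i=1}^{j}\ \Pr_{x\sim q(d_1,\dots,d_i)}[x\text{ refutes }M].$$

**Lemma 2.3.** *There is a rule under which every sequence $d_1,\dots,d_k$ has an index $j$ such that $d_1,\dots,d_{j-1}$ places charge at least $1/2$ on $M_{d_j}$.*

*Proof.* Consider the following finite zero-sum game. The chooser picks a sequence of $k$ decoys. The tester picks a function that maps every possible prefix $d_1,\dots,d_i$ to a test $x_i\in B_{d_i}$. The tester earns the number of pairs $i<j$ such that $x_i$ refutes $M_{d_j}$.

A mixed strategy of the chooser defines a tree of prefixes whose branch always has $k$ nodes. Delete the nodes of exposure greater than 1, passing their children and their probability to the nearest remaining ancestor. For each remaining node, the event that it lies on the branch is unchanged, and its exposure does not increase. The result is therefore a decoy tree, of depth at most $\delta$.

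Consequently, the original branch contains at least $k-\delta\ge k/2$ nodes of exposure greater than 1 in expectation. By picking a test that attains the exposure at each prefix, the tester earns at least $k/2$ in expectation.

By the minimax theorem, some rational mixed strategy of the tester earns at least $k/2$ against every sequence. Let $q$ consist of its marginals at the prefixes. The expected payoff against $d_1,\dots,d_k$ is the sum of the $k$ charges in the statement, so one of them is at least $1/2$. $\square$

We now turn this fractional rule into a deterministic procedure. Exponential weights are a familiar means of rounding fractional covers online [2]. Here they coordinate several copies of the rule.

The procedure keeps $R=\lfloor2\log_{3/2}N\rfloor+1$ sequences of decoys, called *ledgers*, which are initially empty. It also keeps a weight $w(M)$ for each hypothesis, initially 1. We write $w(E)$ for the weight of a set $E\subseteq\mathcal H$, and $w(x)$ for the weight refuted by a test $x$. A call UPDATE$(d,E)$ does the following.

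1. Append $d$ to a ledger that places charge less than $1/2$ on $M_d$.
2. Apply $q$ to the extended ledger, and let $\rho(M)$ be the probability that a test drawn from this distribution refutes $M$.
3. Set $w(M)$ to 0 for $M\in E$, and multiply it by $1+\rho(M)/2$ for $M\notin E$.

The call is *admissible* if, just before it, $w(M_d)>0$ and $w(E)\ge w(x)/2$ for all $x\in B_d$.

**Theorem 1.** *Every sequence of admissible calls can be carried out, and its length is at most $\delta(10\ln N+2)$.*

*Proof.* Step 3 removes weight $w(E)$ and adds at most
$$\tfrac12\sum_M w(M)\rho(M)=\tfrac12\,\mathbb E_{x\sim q}[w(x)]\le w(E).$$
Hence the total weight never exceeds $N$.

For $\rho\in[0,1]$ we have $1+\rho/2\ge(3/2)^\rho$. A hypothesis of positive weight therefore carries a total charge of at most $\log_{3/2}N<R/2$ over all ledgers. Thus the ledger required by step 1 always exists.

When an entry is appended, its predecessors place charge less than $1/2$ on its hypothesis. By Lemma 2.3, no ledger reaches length $k$. The number of calls is at most
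$$R(k-1)\le2\delta\,(2\log_{3/2}N+1)\le\delta(10\ln N+2).\qquad\square$$

## 3 Planning Components

We use the factored domains of [14], with states $S=D^n$, actions $A$, and a finite goal language $\mathcal G$. A *model* is a partial function from $S\times A$ to $S$, identified with its set of transitions. A *transition function* is a total model. A *walk* is a sequence of consecutive transitions, possibly empty. A *plan* for the problem $p=(s,g)$ is a walk from $s$ to a state satisfying $g$. A model *solves* $p$ if it contains such a plan.

**Definition 3.1** ([14])**.** *A model $M$ is* adequate *for a transition function $T$ if $M\subseteq T$ and $M$ solves every problem that $T$ solves.*

The hypothesis space $\mathcal H$ is a set of $N$ models. Nondeterministic hypotheses, which [14] allows, are never adequate and may be dropped. The space is *complete* if all its models are total.

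We fix a *horizon* $L\ge1$ such that a model in $\mathcal H$ that solves a problem does so within $L$ steps. Our bounds hold for every such $L$.

We call $(\mathcal H,\mathcal G)$ *succinct* if models and goals have polynomial-length descriptions, and if validity of descriptions, membership of transitions, and satisfaction of goals are decidable in polynomial space. In that case $\ln N$ is polynomial. Polynomials are in $n$, $|D|$, and $|A|$ unless stated otherwise.

Adequacy can be checked one transition at a time. Let $\Gamma_M(s)$ be the set of goals $g$ such that $M$ solves $(s,g)$.

**Definition 3.2.** *A transition $(s,a,s')$* contradicts *$M$ if $M(s,a)$ is defined and differs from $s'$. It* refutes *$M$ if it contradicts $M$ or if $\Gamma_M(s')\not\subseteq\Gamma_M(s)$.*

A model is never refuted by its own transitions, and a self-loop $(s,a,s)$ refutes only models defined at $(s,a)$.

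Given a transition function $F$, define its *repair* $F[M]$ by replacing each transition that refutes $M$. The replacement is the transition of $M$ where $M$ is defined, and a self-loop elsewhere.

**Lemma 3.1.** *$M$ is adequate for $T$ if and only if no transition of $T$ refutes $M$. In particular, $M$ is adequate for $F[M]$.*

*Proof.* (If) As $T$ is total and does not contradict $M$, we have $M\subseteq T$. Let $s_0,\dots,s_j$ be the states of a plan in $T$ for the goal $g$. Then $g\in\Gamma_M(s_j)\subseteq\dots\subseteq\Gamma_M(s_0)$.

(Only if) No transition of $T$ contradicts $M\subseteq T$. If $(s,a,s')\in T$ and $g\in\Gamma_M(s')$, then $T$ solves $(s,g)$, and so $g\in\Gamma_M(s)$. $\square$

**Definition 3.3.** *A* blockade *is a pair $(F,p)$, where $F$ is any transition function that has no plan of length at most $L$ for $p=(s,g)$. Its* tests *are the transitions of $F$ out of the states that $F$ reaches from $s$ in fewer than $L$ steps. A* decoy *is a blockade $(F,p)$ together with a model $M\in\mathcal H$ that solves $p$.*

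To obtain a witness, take a plan of length at most $L$ in $M$. At the first step where it departs from $F$, the transition of $F$ is a test that contradicts $M$. From now on, $\delta$ denotes the decoy dimension of this test system.

A learner cannot simply request a test, because it must travel there through an unknown domain. Nor does a surprise along the way necessarily refute much weight, because most models may be undefined where it occurs. The next lemma resolves both difficulties. To *run* a walk is to execute its actions until it ends or an outcome differs from the predicted one.

**Lemma 3.2.** *Let $w$ be nonnegative rational weights on $\mathcal H$. Suppose that a model of positive weight solves $p=(s,g)$ and that $s$ does not satisfy $g$. Then there are a blockade $(F,p)$ and a walk $\pi$ from $s$, of length at most $L$, with the following property. Whatever outcomes occur when $\pi$ is run, one of these holds:*

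1. *$\pi$ is a plan for $p$ and runs as predicted.*
2. *The set $E$ of models refuted by the observed transitions satisfies $w(E)\ge w(x)/2$ for every test $x$ of $(F,p)$.*

*Proof.* Scale the weights to integers. Let $\nu(u,a)$ be the weight of the models defined at $(u,a)$, and let $f(u,a)$ be an outcome with the greatest weight among them. For a positive integer $\lambda$, define
$$F_\lambda(u,a)=\begin{cases}f(u,a)&\text{if }\nu(u,a)\ge\lambda,\\ u&\text{otherwise.}\end{cases}$$
Call $\lambda$ *attainable* if either $F_\lambda$ has a plan for $p$ of length at most $L$, or $(F_\lambda,p)$ is a blockade with a test $x$ such that $w(x)\ge\lambda$.

The value 1 is attainable: if $(F_1,p)$ is a blockade, use the witness for a model of positive weight that solves $p$. No $\lambda>w(\mathcal H)$ is attainable, because $F_\lambda$ then consists of self-loops and no test refutes that much weight. Let $\theta$ be the largest attainable value and put $F=F_{\theta+1}$. Then $(F,p)$ is a blockade, and all its tests have $w(x)\le\theta$.

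If $F_\theta$ has a plan of length at most $L$, let $\pi$ be a shortest one. Otherwise, take a test $x^*$ of $(F_\theta,p)$ with $w(x^*)\ge\theta$, and let $\pi$ be a shortest path in $F_\theta$ to the source of $x^*$, followed by $x^*$.

Every step of $\pi$ is taken at a pair with $\nu\ge\theta$. For shortest paths, this holds because they have no self-loops. If it failed for $x^*$, then $x^*$ would be a self-loop refuting weight at most $\nu<\theta$.

An outcome other than $f(u,a)$ is supported by at most half of $\nu(u,a)$. Any unpredicted outcome therefore refutes weight at least $\theta/2$. If all outcomes are as predicted, then either the plan succeeds or $x^*$ is observed. $\square$

## 4 Mistake-Bounded Planning

This section proves the main result. We charge the learner for every use of the simulator other than a successful plan, so exploration is never free.

**Definition 4.1.** *On each problem, the learner either* passes, *signaling failure without using the simulator, or makes an* attempt *of at most $L$ actions from the start state. A pass is a mistake if the problem is solvable. An attempt is a mistake unless it carries out, exactly as predicted, a plan announced beforehand.*

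This is how mistakes are counted for Algorithm 1 of [14]. A plan that is output without execution can be treated as an attempt whose observations are ignored.

An environment has a target model $M^*\in\mathcal H$ that is adequate for its transition function. It is *stationary* if that function is fixed. It is *drifting* if the function may change between problems while $M^*$ remains adequate. The learner of [14] tolerates drift, because its counterexamples always lie outside $M^*$. For complete spaces, the two notions coincide.

Let $\mathrm{opt}$ be the least worst-case number of mistakes of a deterministic learner, over all drifting environments and all problem sequences.

**Theorem 2.** *For every hypothesis space and goal language,*
$$\frac{\delta}{L+1}-1\;\le\;\mathrm{opt}\;\le\;\delta(10\ln N+2).$$
*Moreover, for every randomized learner and every integer $t<\delta/(2L+2)$, some fixed environment and problem sequence cause at least $t$ mistakes with probability greater than $1/2$.*

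*Proof.* (Upper bound) Consider Algorithm 1.

---
**Algorithm 1** DECOY LEARNING SCHEMA

```
 1: w(M) ← 1 for all M; all ledgers ← empty
 2: for each problem p = (s, g) do
 3:     if s satisfies g then announce the empty plan
 4:     else if no model of positive weight solves p then pass
 5:     else
 6:         M ← a model of positive weight that solves p
 7:         (F, π) ← the function and walk of Lemma 3.2
 8:         announce and run π
 9:         if π is not a plan for p or did not run as predicted then
10:             E ← the models refuted by the observed transitions
11:             UPDATE((F, p, M), E)
```
---

By Lemma 3.1, the target is never refuted, so its weight stays positive. As the target is adequate, every pass is correct. Every mistake therefore leads to line 11. That call is admissible by Lemma 3.2, and Theorem 1 bounds the number of calls.

(Lower bound) Fix a learner, an integer $t\ge1$, and a decoy tree of depth $\Delta>0$ with labels $(F_v,p_v,M_v)$. Perform an imagined run down the branch. At each node $v$, present $p_v$ a total of $t$ times and answer all attempts from $F_v$. Stop the run once $t$ attempts have been made.

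Call a branch node $v$ *spoiled* if an attempt is made there, or if a transition observed above it refutes $M_v$. The run observes at most $tL$ transitions, each a test of the node where it is observed. By Lemma 2.1, the expected number of spoiled nodes is at most $t(L+1)$.

The probabilities with which the nodes lie on the branch sum to $\Delta$. Hence some node $v$, given that it lies on the branch, is spoiled with probability at most $t(L+1)/\Delta$. This probability is over the learner's coins alone.

Now build a real environment with target $M_v$. For each node $u$ on the path down to and including $v$, present $p_u$ a total of $t$ times under the transition function $F_u[M_v]$. This environment is legal by Lemma 3.1.

If $v$ is not spoiled, the repairs alter no observed transition. The real run then agrees with the imagined one until the latter stops or leaves $v$. There are two cases.

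- The imagined run stops above $v$. The learner has then made $t$ attempts in blockades, and none has reached its goal.
- The imagined run reaches $v$. The learner then passes $t$ times on $p_v$, which $M_v$ solves.

Thus the learner makes at least $t$ mistakes with probability at least $1-t(L+1)/\Delta$. For a deterministic learner, every $t<\Delta/(L+1)$ is forced. Letting $\Delta$ approach $\delta$ proves both lower bounds. $\square$

The lower bound allows adaptive attempts and counts only those that never reach the goal. It therefore also applies to learners that replan during an attempt.

For complete spaces, the factor $L$ can be removed. Keep the same decoys, but let the tests of $(F,p)$ be whole walks in $F$, of length at most $L$, from the start state. A walk refutes a model if one of its transitions does. Let $\delta^\circ$ be the resulting dimension. Each of the earlier tests lies on such a walk, so $\delta^\circ\le\delta$.

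**Theorem 3.** *If $\mathcal H$ is complete, then in stationary environments*
$$\delta^\circ/2-1\;\le\;\mathrm{opt}\;\le\;\delta^\circ(10\ln N+2).$$
*The randomized lower bound of Theorem 2 holds for every integer $t<\delta^\circ/4$.*

*Proof.* (Lower bound) Each attempt in the imagined run is now a single test, so at most $2t$ nodes are spoiled in expectation. As $M_v$ is total, $F_u[M_v]=M_v$ for all $u$, and the real environment is stationary. The rest of the argument is unchanged.

(Upper bound) It suffices to prove Lemma 3.2 for the new tests. Let $f$ be the weighted plurality function from its proof. Because all models are total, any outcome that differs from $f$ refutes weight at least $w(\mathcal H)/2$, which gives conclusion 2.

If $f$ has a plan for $p$ of length at most $L$, let $\pi$ be that plan and let $F$ consist of self-loops. Otherwise, let $F=f$ and let $\pi$ be a test of $(f,p)$ that refutes the most weight. If $\pi$ runs as predicted, conclusion 1 holds in the first case and conclusion 2 in the second. $\square$

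We next make the learner efficient. As in [14], a planner call takes unit time.

**Theorem 4.** *Let $(\mathcal H,\mathcal G)$ be succinct, and let $b$ be the integer part of the upper bound in Theorem 2 or, for complete spaces, Theorem 3. Given a sound and complete propositional STRIPS planner, there is a learner that makes at most $b$ mistakes and responds in time polynomial in the domain parameters, $L$, and $b$.*

*Proof.* Given a list $Z$ of transitions, call $(s,g)$ *live* if $s$ does not satisfy $g$ and some model not refuted by $Z$ solves it. Define $\mathrm{Win}(Z,j)$ to mean the following. For every live problem, $j\ge1$ and there is a walk $\pi$ from its start state, of length at most $L$, such that each possible record $y$ of running $\pi$ either completes a plan as predicted or satisfies $\mathrm{Win}(Z\cup y,j-1)$.

We claim that $\mathrm{Win}(\varnothing,b)$ holds. Otherwise, an adversary could choose problems and records that keep Win false through $b$ failures of Algorithm 1. It could then cause one more failure by supplying a live problem and an unpredicted outcome. Lemma 3.2 and its version for walks hold for arbitrary outcomes, so this would give $b+1$ admissible calls, contrary to Theorem 1.

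Solvability and refutation are decidable in polynomial space. With $j$ and $L$ in unary, depth-first evaluation therefore decides Win in polynomial space. The same is true of whether a bit string begins the description of a winning walk. Bylander proved that propositional STRIPS plan existence is PSPACE-complete, even with two preconditions and two postconditions per operator [4]. Each such question thus costs polynomial time and one planner call.

The learner starts with $Z=\varnothing$ and the least $j$ for which Win holds. It announces the empty plan when the start state satisfies the goal, and it passes on other problems that are not live. On a live problem, it constructs a winning walk bit by bit and runs it. After a failure, it adds the record to $Z$ and decrements $j$. This preserves Win, allows at most $b$ failures, and keeps $|Z|\le bL$. $\square$

These planner calls are auxiliary computations, and only their yes-or-no answers are used. Bylander's operators mention at most four variables, so a planner for the space 4-SAP of [14], over any number of variables, suffices.

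Any family of candidate domains can serve as a complete hypothesis space. Theorems 2–4 therefore give the following characterization.

**Corollary 4.1.** *A succinct family of stationary domains is learnable with polynomially many mistakes if and only if its dimension $\delta^\circ$ is polynomial. For polynomial $L$, a succinct space of partial models is so learnable under drift if and only if $\delta$ is polynomial. In both cases, a STRIPS planner gives response time polynomial in the domain parameters and $L$.*

### 4.1 A Comparison with Earlier Conditions

A *one-sided learner* predicts whether transitions belong to the target model and never rejects one that does. An OGQ learner that asks at most $b$ queries yields a one-sided learner that makes at most $b$ mistakes [14, Theorem 2].

The *eluder dimension* of a complete space [12] is the greatest length of a sequence of state-action pairs with the following property. For some fixed model, each pair has another model that disagrees with it there and agrees with it on all earlier pairs. A KWIK predictor of next states must abstain throughout such a sequence.

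**Lemma 4.1.** *Suppose that transitions $x_1,\dots,x_e$ and models $M_1,\dots,M_e$ are such that $x_i$ contradicts $M_i$ and no later model. Then every one-sided learner makes at least $e-1$ mistakes on some target. If the space is complete, its eluder dimension is at least $e-1$.*

*Proof.* Let $z_i$ be the transition of $M_i$ at the state-action pair of $x_i$. It belongs to no later model. Present $z_1,\dots,z_{e-1}$ with target $M_e$. When $z_i$ arrives, the history is also consistent with the target $M_i$. The learner must therefore accept $z_i$, which is a mistake.

If the models are total, then $x_i$ belongs to every later model. Thus, for $i<e$, the model $M_i$ agrees with $M_e$ at the pairs of $x_1,\dots,x_{i-1}$ and disagrees at the pair of $x_i$. $\square$

**Theorem 5.** *If $\mathcal H$ has a one-sided learner with mistake bound $b$, or is complete with eluder dimension $b$, then $\delta\le2(b+1)$ for every goal language.*

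*Proof.* The witnesses and models of a chain satisfy the hypothesis of Lemma 4.1. Now apply Lemma 2.2. $\square$

Thus, among succinct spaces, polynomial decoy dimension covers every space handled by Theorem 5 of [14] and every KWIK-learnable complete space. Section 6 shows that it covers strictly more.

### 4.2 Uncharged Trials

The definition of MBP in [14] can also be read more leniently. On each problem, the learner tries up to $L$ actions for free. It then outputs a plan of length at most $L$ or signals failure, and only a wrong output is a mistake. Lemma 3.2 characterizes this version too, for partial models and arbitrary stationary domains.

Let $\kappa$ be the least number such that, for every blockade $(F,p)$ and every distribution on the models that solve $p$, some test refutes mass at least $1/\kappa$. This is a planning analogue of the bandit measures in [3, 6]. The proof below borrows the device of raising a hypothesis's weight whenever it would consider the learner's answer wrong [5, 11].

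**Theorem 6.** *With uncharged trials, the optimal deterministic mistake bound in stationary environments lies between $\kappa/(L+1)-1$ and $(2\kappa+3)\ln N$.*

*Proof.* (Upper bound) Start with unit weights and keep lines 3–4 of Algorithm 1. On any other problem $p$, apply Lemma 3.2 to the weights restricted to the models that solve $p$, and let $W$ be their total. Run $\pi$, and output it if it succeeds as a plan.

Otherwise, the observations refute weight at least $W/(2\kappa)$. Signal failure, zero the refuted weights, and multiply the weight of each remaining model that solves $p$ by $1+1/(2\lceil\kappa\rceil)$. The total weight does not increase, while every mistake multiplies the target's weight by this factor. There are therefore at most $(2\lceil\kappa\rceil+1)\ln N$ mistakes.

(Lower bound) Take a blockade $(F,p)$ and a distribution for which every test refutes mass at most $1/\kappa$. Present $p$ a total of $t<\kappa/(L+1)$ times, answering from $F$. Collect the observed transitions and, for each plan that is output, the transition of $F$ at which that plan first departs from $F$.

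These are at most $t(L+1)$ tests, so some model $M$ that solves $p$ is refuted by none of them. In the domain $F[M]$, the run is the same and all $t$ outputs are wrong. $\square$

The two ways of counting differ exponentially. Suppose that the start state holds an unchangeable $m$-bit string. The only action leads to an absorbing goal state if the string equals a secret, and to a dead end otherwise. Each nontrivial solvable problem has one solving model, so $\kappa=1$. However, pairing the $2^m$ models with the function that always leads to the dead end gives a path of decoys with exposure zero. Hence $\delta^\circ\ge2^m$.

## 5 Planned Exploration

In the PLEX framework, the learner follows a single trajectory from an arbitrary initial state and then outputs a model. Let $\mathcal T$ be the family of possible transition functions. As in [14], each has a graph that is a disjoint union of strongly connected components.

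A model is *adequate at $s$* if Definition 3.1 holds after restriction to the component of $s$. The output must belong to $\mathcal H$ and be adequate at the initial state. We characterize this task by adapting the certificate method of query learning [9, 10].

**Definition 5.1.** *A walk from $s$ is* conclusive *if some $M\in\mathcal H$ is adequate at $s$ for every $T\in\mathcal T$ that contains the walk. The* certificate length *$c$ is the least number such that every transition function $F$, in $\mathcal T$ or not, contains a conclusive walk of length at most $c$ from every state.*

**Theorem 7.** *The optimal worst-case number of simulator steps of a deterministic PLEX learner lies between $c$ and $c(\lfloor\log_2|\mathcal T|\rfloor+1)$. If $\mathcal T$, $\mathcal H$, and $\mathcal G$ are succinct, polynomial-time learning with a STRIPS planner is possible if and only if $c$ is polynomial.*

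*Proof.* (Lower bound) Run a learner with step bound $t$ from $s$, answering from $F$. Stop when it halts or when no member of $\mathcal T$ contains its walk. Every step, including the last, is chosen after a history consistent with some member of $\mathcal T$. The walk therefore has length at most $t$. It is conclusive, either by the learner's correctness or vacuously.

(Upper bound) Consider Algorithm 2.

---
**Algorithm 2** CERTIFICATE LEARNING SCHEMA

```
1: loop
2:     V ← the members of 𝒯 that contain all observed transitions
3:     F ← the plurality vote of V at each state-action pair
4:     π ← a shortest conclusive walk in F from the current state
5:     run π
6:     if π ran as predicted then return a model that makes π conclusive
```
---

An unpredicted outcome removes at least half of $V$, so there are at most $\lfloor\log_2|\mathcal T|\rfloor+1$ iterations. In the last one, the true function contains $\pi$. The returned model is then adequate at the start of $\pi$, which lies in the component of the initial state.

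In the succinct case, $F$ can be evaluated and conclusiveness decided in polynomial space. The walk and the model can be constructed bit by bit as in Theorem 4. $\square$

One consequence is that the experiment-design hypothesis of [14] can be dropped for domains of polynomial diameter, given a STRIPS planner.

**Corollary 5.1.** *Suppose that $\mathcal T\subseteq\mathcal H$, that all components have diameter at most $\Lambda$, and that $\mathcal H$ has a one-sided learner with mistake bound $b$. Then $c\le(\Lambda+1)(b+1)$ for every goal language.*

*Proof.* Build a walk in $F$ in stages. While it is not conclusive, choose $T\in\mathcal T$ that contains it. Some $T'\in\mathcal T$ that also contains it must differ from $T$ at a pair $(u,a)$ in the current component of $T$. Otherwise, $T$ itself would make the walk conclusive.

Follow the actions of a shortest path in $T$ to $u$, and then take $a$, stopping early if $F$ contradicts $T$. The stage has at most $\Lambda+1$ steps, and its last transition contradicts $T$ or $T'$. Both functions contain all earlier stages. By Lemma 4.1, there are at most $b+1$ stages. $\square$

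Theorem 6 of [14] is stated under the assumption that $\mathcal H$ is merely adequate. It needs a further assumption, such as $\mathcal T\subseteq\mathcal H$, as the following example shows.

On $\{0,1\}^n$, let both $a_i$ and $a_i'$ flip bit $i$. Let $U$ and $U'$ be the transitions of the unprimed and primed actions, let $\mathcal H=\{\varnothing,U,U',U\cup U'\}$, and take conjunctive goals. This space is OGQ-learnable. Its models are deterministic, so experiment design is vacuous, and shortest plans have length at most $n$.

Let $\mathcal T$ consist of the functions obtained from $U\cup U'$ by turning one transition into a self-loop. Each is strongly connected and has exactly one adequate model in $\mathcal H$, either $U$ or $U'$. A conclusive walk in $U\cup U'$ must therefore traverse all of $U$ or all of $U'$. Hence $c\ge n2^n$.

## 6 A Hypothesis Family That Separates the Conditions

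This section shows that the decoy condition is exponentially weaker than the earlier ones and that the logarithm in Theorems 2 and 3 is necessary. The construction uses actions that are informative but never successful, a familiar device in structured bandits [3].

Let $\ell$ be a power of two. A state of a *vault domain* has two parts:

- a register $(i,y,\mathit{mode})$, with $i\in\{1,\dots,\ell\}$, $y\in\{0,1\}^m$, and $\mathit{mode}\in\{\text{listen},\text{try}\}$;
- a status in $\{\text{active},0,1,\text{open}\}$.

In an active state, the agent can flip any of the $r=\log_2\ell+m+1$ register bits, or it can *enter* the register. All other states are absorbing. The only goal is the status open, and $L=r+1$.

For each index $j$ and nonzero $z\in\{0,1\}^m$, there is a domain $T_{j,z}$. In it, entering sets the status to

- $\langle y,z\rangle\bmod2$, if the mode is listen and $i=j$;
- open, if the mode is try and $(i,y)=(j,z)$;
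- 0, otherwise.

These domains form a complete space of size $N=\ell(2^m-1)$.

**Lemma 6.1.** *The vault space has $\delta\le5\ell+1$.*

*Proof.* Consider a decoy with function $F$. Its start state must be active. We exhibit a random test that refutes each model with probability at least $1/(5\ell)$.

If some test gives a wrong outcome for a flip in an active state, it refutes every model. Otherwise, all active states are reached within $r<L$ steps. All their enter transitions are then tests, and none opens the vault.

Distinct parities disagree on half of their inputs. For each $i$, at most one $z$ is therefore such that $T_{i,z}$ agrees with $F$ on more than three quarters of the entries $(i,y,\text{listen})$. Call it $z_i$, choosing arbitrarily if there is none.

Draw $i$ uniformly. With probability $4/5$, test $(i,y,\text{listen})$ for a uniform $y$. With probability $1/5$, test $(i,z_i,\text{try})$. Given $i=j$, the first option refutes $T_{j,z}$ with probability at least $1/4$ if $z\ne z_j$, and the second refutes it surely if $z=z_j$. This gives the claimed probability.

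At a node of exposure at most 1, the expected number of later branch nodes is thus at most $5\ell$. Apply this to the children of the root. $\square$

**Lemma 6.2.** *The vault space has $\mathrm{opt}\ge\ell m-1$.*

*Proof.* Present one problem with an active start state $\ell m-1$ times, and answer every entry with status 0. An attempt makes at most one entry. Some index $j$ therefore receives $\alpha$ listening entries and $\beta$ trying entries with $\alpha+\beta\le m-1$.

At least $2^{m-\alpha}-1-\beta\ge1$ nonzero vectors $z$ are consistent with these entries. Under such a $T_{j,z}$, the problem is solvable and every round was a mistake. $\square$

For $\ell\le2^m$ we have $\ln N\le2m$. The two lemmas then show that the upper bounds in Theorems 2 and 3 are tight up to a constant factor.

**Lemma 6.3.** *Every hypothesis space that has an adequate model for each vault domain requires at least $N-1$ mistakes from a one-sided learner. The vault space has eluder dimension at least $N-1$.*

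*Proof.* An adequate model for $T_{j,z}$ must contain its unique opening transition. The transition that enters $(j,z,\text{try})$ and yields status 0 contradicts that model. It belongs to every other vault domain, so it contradicts none of their adequate models. Apply Lemma 4.1. $\square$

With $\ell=1$, the decoy dimension is at most 6 and the optimal mistake bound is $\Theta(m)$. The OGQ, KWIK, and eluder bounds are all at least $2^m-2$, and no change of hypothesis space makes the theorem of [14] apply.

## 7 Conclusion

The decoy dimension replaces the one-sided learning condition for mistake-bounded planning with one that is necessary and sufficient. It determines the optimal mistake bound of every finite family of domains within a tight logarithmic factor. The learner remains optimistic about which problems are solvable, but it needs no over-general model of the transitions. Certificate length plays the corresponding role for planned exploration.

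One case remains open. When every failed attempt is charged, the models are partial, and the domain is stationary with no short description, we have shown only that polynomial decoy dimension is sufficient. A learner in that setting might profit from remembering transitions that its target model omits. It would also be useful to identify spaces for which Algorithm 1 can be implemented efficiently with a restricted planner.
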